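\documentclass{article}
\usepackage[a4paper, left=3cm, right=3cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\widehat H_r}
\newcommand{\xh}{\widehat x_r}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sketched Hamiltonian Model Reduction:\\
The Energy-Norm Error Bound from One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced quadratic Hamiltonian that is assembled from a random sketch differs from the exactly projected one, and so do its trajectories. Herkert, Haasdonk and Fehr proved that the distance between the trajectories grows at most linearly in time in the energy norm. We give a simpler proof of their theorem, with the same hypotheses and the same constant. It consists of differentiating the sketched energy of the error, divided by the elapsed time, and completing a square. It needs no fundamental solution, variation of constants, Gronwall-type lemma, or a priori bound for the sketched trajectory. We also recover the high-probability, uniform-in-parameter form of the theorem with smaller constants, and show that the bound holds for the implicit midpoint rule with arbitrary step sizes.
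\end{abstract}

\section{Introduction}

Symplectic model order reduction (MOR) replaces a large Hamiltonian system by a small one of the same form \cite{Peng2016}. Forming the small system requires products of full-order matrices, and random sketching, as developed for MOR by Balabanov and Nouy \cite{Balabanov2019}, makes these products cheaper. Herkert, Haasdonk and Fehr \cite{HHF2026} recently combined the two techniques. Their assembly replaces the reduced Hessian $H_r$ by a symmetric approximation $\Hh$, so the reduced model remains Hamiltonian.

The effect of this replacement on the dynamics is described by \cite[Theorem~1]{HHF2026}, an energy-norm error bound that is linear in time. Its proof belongs to a line of residual-based estimates that includes \cite{Haasdonk2011} and, for port-Hamiltonian systems, \cite{Rettberg2024}. It represents the error by variation of constants, shows that the propagator is an isometry, and then bounds the sketched trajectory, which appears under the integral. We know of no other published proof.

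That proof is already elementary. Our purpose is to show that its three stages can be replaced by one differentiation. We measure the error $e$ in the \emph{sketched} energy, so that its forcing term $f$ involves only the \emph{unsketched} trajectory. With initial time zero, the theorem is then read off from
\begin{equation}
\label{eq:key}
\frac{\mathrm d}{\mathrm dt}\,\frac{\|e\|_{\Hh}^2}{t}
=\|f\|_{\Hh}^2-\Bigl\|f-\frac et\Bigr\|_{\Hh}^2 .
\end{equation}

The ingredients of \eqref{eq:key} are classical. Testing an error equation with the error is the usual energy method. The weight $1/t$ and the completed square come from the theory of Hardy's inequality. For $\dot e=f$, they express the fact that the identity minus the averaging operator is an isometry of $L^2(0,\infty)$; see \cite{Brown1965,Kruglyak2006}. The least-squares constant $\varepsilon/\sqrt{1-\varepsilon^2}$, which we use for the parametric form of the theorem, is also known. It appears in Jia and Wan \cite{JiaWan2026} and, for sketched Rayleigh--Ritz projections, in Zhou and Tisseur \cite{ZhouTisseur2026}. Our contributions are the following.

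\begin{enumerate}
\item We prove \cite[Theorem~1]{HHF2026} in full from \eqref{eq:key}. The only calculus involved is the differentiation of products and quotients and the mean value theorem for a scalar function.

\item We give a short derivation of its high-probability form, \cite[Corollary~2]{HHF2026}, starting from the definition of a subspace embedding. The resulting bound allows a larger distortion. It is also smaller by at least a factor $\sqrt{\beta/\alpha}$, where $\alpha$ and $\beta$ are the spectral bounds of the reduced Hessians.

\item We extend both bounds to the implicit midpoint rule, the integrator used in the experiments of \cite{HHF2026}.
\end{enumerate}

All proofs are self-contained. The reduced basis is arbitrary, so the one-pass basis construction of \cite{HHF2026} and its separate analysis are not treated here.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:analysis} contains the error analysis; the proof of the theorem is in Section~\ref{sec:trajectory} and depends only on Section~\ref{sec:ham}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:midpoint} covers the time-discrete case.

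\section{Background on reduced Hamiltonian systems and sketching}
\label{sec:background}

We collect the notation, which follows \cite{HHF2026}, and two standard facts.

\subsection{Reduced systems and energy norms}
\label{sec:ham}

Let $J_{2m}:=\left[\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right]$ and $J:=J_{2n}$. We fix a symmetric matrix $H\in\R^{2N\times2N}$ and an ortho-symplectic basis matrix $V\in\R^{2N\times2n}$, that is, $V^\top V=I_{2n}$ and $V^\top J_{2N}V=J$. The reduced Hessian is $H_r:=V^\top HV$. Given a symmetric approximation $\Hh=H_r+E$, we compare the solutions of
\begin{equation}
\label{eq:systems}
\dot x_r=JH_rx_r,\qquad
\dot{\widehat x}_r=J\Hh\xh,\qquad
x_r(t_0)=\xh(t_0)=x_{r,0}.
\end{equation}

For a symmetric positive definite matrix $M$, we write $\langle y,z\rangle_M:=y^\top Mz$ and $\|y\|_M^2:=\langle y,y\rangle_M$. Since $J^\top=-J$, we have
\begin{equation}
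\label{eq:skew}
\langle y,JMy\rangle_M=(My)^\top J(My)=0
\qquad\forall\,y\in\R^{2n}.
\end{equation}
For $M=H_r$, this is conservation of energy: $\frac{\mathrm d}{\mathrm dt}\|x_r\|_{H_r}^2=0$.

\subsection{Subspace embeddings and sketched assembly}
\label{sec:sketch}

Let $0\le\varepsilon<1$. A matrix $\Theta\in\R^{k\times2N}$ is called an \emph{$\varepsilon$-subspace embedding} for a subspace $Y\subseteq\R^{2N}$ if the symmetric bilinear form
\[
D(y,z):=y^\top z-(\Theta y)^\top\Theta z
\]
satisfies $|D(y,y)|\le\varepsilon\|y\|_2^2$ on $Y$. For unit vectors $y,z\in Y$, polarization gives $4|D(y,z)|\le\varepsilon(\|y+z\|_2^2+\|y-z\|_2^2)=4\varepsilon$. By scaling, we obtain
\begin{equation}
\label{eq:ip}
|D(y,z)|\le\varepsilon\|y\|_2\|z\|_2\qquad\forall\,y,z\in Y.
\end{equation}

Now let $H(\mu)=\sum_{q=1}^Q\vartheta_q(\mu)H_q$, with symmetric $H_q$ and $\mu$ in a parameter set $\mathcal P$. We set
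\[
R_q:=(I_{2N}-VV^\top)H_qV,\qquad
R_H(\mu):=\sum_{q=1}^Q\vartheta_q(\mu)R_q,\qquad
Y_H:=\operatorname{range}[V,R_1,\dots,R_Q],
\]
so that
\begin{equation}
\label{eq:decomp}
H(\mu)V=VH_r(\mu)+R_H(\mu),\qquad V^\top R_H(\mu)=0.
\end{equation}
If $\Theta$ is an $\varepsilon$-subspace embedding for $Y_H$, then $\Theta V$ has full column rank. Hence the normal equations
\begin{equation}
\label{eq:normal}
(\Theta V)^\top\Theta\bigl(VH_{\mathrm{LS}}(\mu)-H(\mu)V\bigr)=0
\end{equation}
have a unique solution $H_{\mathrm{LS}}(\mu)\in\R^{2n\times2n}$. The sketched reduced Hessian of \cite{HHF2026} is its symmetric part, $\Hh(\mu):=\frac12\bigl(H_{\mathrm{LS}}(\mu)+H_{\mathrm{LS}}(\mu)^\top\bigr)$.

\section{Error analysis of the sketched reduced system}
\label{sec:analysis}

\subsection{Perturbation of the reduced Hessian}
\label{sec:perturbation}

We first estimate $E(\mu)=\Hh(\mu)-H_r(\mu)$, which is needed only for Corollary~\ref{cor:uniform}. The following lemma is the least-squares bound of \cite{JiaWan2026,ZhouTisseur2026} in the present notation; see also \cite[Proposition~4.1]{OnTheFly} for an argument from the normal equations. It takes the place of \cite[Lemma~2]{HHF2026}, where the constant is $\varepsilon/(1-\varepsilon)$.

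\begin{lemma}[Perturbation bound for the sketched Hessian]
\label{lem:perturbation}
Let $\Theta$ be an $\varepsilon$-subspace embedding for $Y_H$. Then
\[
\|E(\mu)\|_2\le\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\,\|R_H(\mu)\|_2
\qquad\forall\,\mu\in\mathcal P.
\]
\end{lemma}

\begin{proof}
We fix $\mu$ and $w\in\R^{2n}$, and set $v:=V(H_{\mathrm{LS}}-H_r)w$ and $r:=R_Hw$. Both vectors lie in $Y_H$. By \eqref{eq:decomp} and \eqref{eq:normal}, we have $v^\top r=0$ and $(\Theta v)^\top\Theta(v-r)=0$. Thus \eqref{eq:ip} gives
\[
\|v\|_2^2=D(v,v-r)\le\varepsilon\|v\|_2\sqrt{\|v\|_2^2+\|r\|_2^2},
\]
and hence $(1-\varepsilon^2)\|v\|_2^2\le\varepsilon^2\|r\|_2^2$. Since $V$ has orthonormal columns, the claimed bound holds for $H_{\mathrm{LS}}-H_r$. It therefore holds for the symmetric part $E$.
\end{proof}

\subsection{Trajectory error in the energy norm}
\label{sec:trajectory}

We turn to the main result, in which $E$ may be any symmetric perturbation. The statement up to and including \eqref{eq:main} is \cite[Theorem~1]{HHF2026}.

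\begin{theorem}[Energy-norm error bound of Herkert, Haasdonk and Fehr]
\label{thm:main}
Let $H_r$ and $\Hh=H_r+E$ be symmetric matrices in $\R^{2n\times2n}$, with $H_r$ positive definite. Set
\[
\omega_r:=\|H_r^{1/2}JH_r^{1/2}\|_2,\qquad
\delta:=\|H_r^{-1/2}EH_r^{-1/2}\|_2,
\]
and suppose that $\delta<1$. Then $\Hh$ is positive definite, and the solutions of \eqref{eq:systems} satisfy
\begin{equation}
\label{eq:main}
\|\xh(t)-x_r(t)\|_{H_r}
\le(t-t_0)\,\omega_r\,\delta\,\sqrt{\frac{1+\delta}{1-\delta}}\;\|x_{r,0}\|_{H_r}
\qquad\forall\,t\ge t_0.
\end{equation}
The product $\omega_r\delta$ may be replaced by $L:=\|H_r^{1/2}JEH_r^{-1/2}\|_2$.
\end{theorem}

\begin{proof}
Submultiplicativity gives $L\le\omega_r\delta$. By the definitions of $\delta$ and $L$, every $y\in\R^{2n}$ satisfies
\begin{equation}
\label{eq:defs}
(1-\delta)\|y\|_{H_r}^2\le y^\top\Hh y\le(1+\delta)\|y\|_{H_r}^2,
\qquad
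\|JEy\|_{H_r}\le L\|y\|_{H_r}.
\end{equation}
In particular, $\Hh$ is positive definite.

We may take $t_0=0$. The error $e:=\xh-x_r$ satisfies $\dot e=J\Hh e+f$ with $f:=JEx_r$. For $t>0$, \eqref{eq:skew} gives
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{\|e\|_{\Hh}^2}{t}
=\frac{2\langle e,f\rangle_{\Hh}}{t}-\frac{\|e\|_{\Hh}^2}{t^2}
=\|f\|_{\Hh}^2-\Bigl\|f-\frac et\Bigr\|_{\Hh}^2
\le(1+\delta)L^2\|x_{r,0}\|_{H_r}^2,
\]
where the last step uses \eqref{eq:defs} and $\|x_r(t)\|_{H_r}=\|x_{r,0}\|_{H_r}$. Since $e$ is differentiable and $e(0)=0$, the quotient $\|e\|_{\Hh}^2/t$ tends to zero as $t\downarrow0$. The mean value theorem therefore yields
\[
(1-\delta)\|e(t)\|_{H_r}^2\le\|e(t)\|_{\Hh}^2\le t^2(1+\delta)L^2\|x_{r,0}\|_{H_r}^2.
\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the known arguments]
\label{rem:comparison}
The proof shares \eqref{eq:skew} and \eqref{eq:defs} with that of \cite{HHF2026}. Two choices remove the remaining steps.

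First, \cite{HHF2026} writes the error equation as $\dot e=JH_re+JE\xh$. The forcing then contains $\xh$, whose $H_r$-norm varies in time and has to be bounded separately. With the opposite splitting, the forcing contains $x_r$, whose $H_r$-norm is constant.

Second, the weight $1/t$ makes a solution formula unnecessary, and with it the fundamental solution and its isometry property. The unweighted energy method would only give $\frac{\mathrm d}{\mathrm dt}\|e\|^2\le2\|e\|\|f\|$, with the unknown on both sides. Closing that inequality takes a Gronwall-type lemma or a further argument, for example to handle the zeros of $e$ when dividing by $\|e\|$. In \eqref{eq:key}, the unknown appears on the right only in a nonpositive term, which is dropped.
\end{remark}

\subsection{Uniform high-probability estimate}
\label{sec:uniform}

It remains to insert Lemma~\ref{lem:perturbation} into Theorem~\ref{thm:main}. In the setting of Section~\ref{sec:sketch}, we define
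\[
\alpha:=\inf_{\mu\in\mathcal P}\lambda_{\min}(H_r(\mu)),\qquad
\beta:=\sup_{\mu\in\mathcal P}\|H_r(\mu)\|_2,\qquad
C_R:=\sup_{\mu\in\mathcal P}\sum_{q=1}^Q|\vartheta_q(\mu)|\,\|R_q\|_2.
\]
We assume $\alpha>0$ and $\beta,C_R<\infty$, which holds under the hypotheses of \cite[Corollary~2]{HHF2026}.

\begin{corollary}[Uniform-in-parameter error bound]
\label{cor:uniform}
Let $0\le\varepsilon<\alpha/\sqrt{\alpha^2+C_R^2}$, so that
\[
\delta_\circ:=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\,\frac{C_R}{\alpha}<1.
\]
Suppose that $\Theta$ is an $\varepsilon$-subspace embedding for $Y_H$ on an event of probability at least $1-\delta_{\mathrm{emb}}$. On this event, for all $\mu\in\mathcal P$, we have $\delta(\mu)\le\delta_\circ$, the matrix $\Hh(\mu)$ is positive definite, and
\begin{equation}
\label{eq:uniform}
\|\xh(t;\mu)-x_r(t;\mu)\|_{H_r(\mu)}
\le(t-t_0)\sqrt{\alpha\beta}\;\delta_\circ\sqrt{\frac{1+\delta_\circ}{1-\delta_\circ}}\;
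\|x_{r,0}(\mu)\|_{H_r(\mu)}
\qquad\forall\,t\ge t_0.
\end{equation}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:perturbation} gives $\|E(\mu)\|_2\le\alpha\delta_\circ$. Hence
\[
\delta(\mu)\le\|E(\mu)\|_2/\alpha\le\delta_\circ,
\qquad
L(\mu)\le\sqrt{\beta/\alpha}\,\|E(\mu)\|_2\le\sqrt{\alpha\beta}\,\delta_\circ,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

This contains \cite[Corollary~2]{HHF2026}. That result assumes the stronger condition $\varepsilon<\alpha/(\alpha+C_R)$. Its bound has $\beta$ in place of $\sqrt{\alpha\beta}$, the number $\frac{\varepsilon}{1-\varepsilon}\frac{C_R}{\alpha}\ge\delta_\circ$ in place of $\delta_\circ$, and the supremum over $\mu$ of the initial norms. The gain $\sqrt{\beta/\alpha}$ comes from estimating $L$ directly. The constant $L$ also occurs as an intermediate quantity in \cite{HHF2026}, where it is bounded by $\omega_r\delta$.

\begin{remark}[Sharpness]
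\label{rem:sharp}
The bound \eqref{eq:uniform} is optimal up to the factor $\sqrt{(1+\delta_\circ)/(1-\delta_\circ)}$. Let $0<\alpha\le\beta$, $c\ge0$, $d>c^2/\alpha$ and $s:=\sqrt{1-\varepsilon^2}$. We take $N=2$ and $n=Q=\vartheta_1=1$, let $V$ consist of the first and third columns of $I_4$, and choose
\[
H=\operatorname{diag}\left(\begin{bmatrix}\alpha&c\\c&d\end{bmatrix},\beta I_2\right),
\qquad
\Theta^\top\Theta=\operatorname{diag}\left(\begin{bmatrix}s^2&\varepsilon s\\ \varepsilon s&1+\varepsilon^2\end{bmatrix},I_2\right).
\]
The eigenvalues of $\Theta^\top\Theta$ are $1\pm\varepsilon$ and $1$, so $\Theta$ is an $\varepsilon$-subspace embedding. We find $H_r=\operatorname{diag}(\alpha,\beta)$, $C_R=c$ and $E=\operatorname{diag}(\varepsilon c/s,0)=\operatorname{diag}(\alpha\delta_\circ,0)$. For $x_{r,0}=(1,0)^\top$, it follows that
\[
\lim_{t\downarrow t_0}\frac{\|\xh(t)-x_r(t)\|_{H_r}}{t-t_0}
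=\|JEx_{r,0}\|_{H_r}
=\sqrt{\alpha\beta}\;\delta_\circ\,\|x_{r,0}\|_{H_r}.
\]
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The energy-norm error bound for sketched quadratic Hamiltonians follows from the single identity \eqref{eq:key}. Measuring the error in the sketched energy removes the need to control the sketched trajectory, and dividing by the elapsed time removes the need to solve the error equation. Neither step loses anything in the constant. Combined with a known least-squares estimate, the theorem gives a uniform high-probability bound whose constant is sharp up to a factor that tends to one as $\delta_\circ\to0$.

\appendix

\section{Error bound for the implicit midpoint rule}
\label{app:midpoint}

The splitting used in Theorem~\ref{thm:main} carries over to discrete time. For a grid $t_0<t_1<\cdots$, we write $h_j:=t_{j+1}-t_j$, and for a sequence $(y_j)$ we write $y_{j+1/2}:=\frac12(y_j+y_{j+1})$.

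\begin{proposition}[Time-discrete energy-norm error bound]
\label{prop:midpoint}
Under the hypotheses of Theorem~\ref{thm:main}, the recursions
\[
y_{j+1}-y_j=h_jJH_r\,y_{j+1/2},\qquad
\widehat y_{j+1}-\widehat y_j=h_jJ\Hh\,\widehat y_{j+1/2},\qquad
y_0=\widehat y_0=x_{r,0},
\]
are uniquely solvable, and
\[
\|\widehat y_j-y_j\|_{H_r}\le(t_j-t_0)\,L\,\sqrt{\frac{1+\delta}{1-\delta}}\;\|x_{r,0}\|_{H_r}
\qquad\forall\,j\ge0.
\]
\end{proposition}

\begin{proof}
For $M\in\{H_r,\Hh\}$, \eqref{eq:skew} gives $\langle y,(I-\frac{h_j}{2}JM)y\rangle_M=\|y\|_M^2$, so every step is uniquely solvable. Taking the $H_r$-inner product of the first recursion with $y_j+y_{j+1}$ shows that $\|y_j\|_{H_r}$ is constant. By \eqref{eq:defs}, the vector $f_j:=JEy_{j+1/2}$ therefore satisfies
\[
\|f_j\|_{\Hh}\le C:=\sqrt{1+\delta}\,L\,\|x_{r,0}\|_{H_r}.
\]
The error $e_j:=\widehat y_j-y_j$ obeys $e_{j+1}-e_j=h_j(J\Hh e_{j+1/2}+f_j)$. Taking the $\Hh$-inner product with $e_j+e_{j+1}$ and using \eqref{eq:skew}, we obtain
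\[
\|e_{j+1}\|_{\Hh}^2-\|e_j\|_{\Hh}^2
=h_j\langle e_j+e_{j+1},f_j\rangle_{\Hh}
\le h_jC\bigl(\|e_{j+1}\|_{\Hh}+\|e_j\|_{\Hh}\bigr).
\]
Hence $\|e_{j+1}\|_{\Hh}\le\|e_j\|_{\Hh}+h_jC$, which is also true if both norms vanish. Summation and \eqref{eq:defs} give $\sqrt{1-\delta}\,\|e_j\|_{H_r}\le\|e_j\|_{\Hh}\le(t_j-t_0)C$.
\end{proof}

The proof of Corollary~\ref{cor:uniform} only estimates $\delta$ and $L$, so \eqref{eq:uniform} holds for the midpoint iterates as well.

\end{document}
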